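# Estimating grouped extreme value indices in large panels without recovering the groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $N$ independent heavy-tailed i.i.d. series of length $T$. Their extreme value indices (EVIs) take a fixed but unknown number $G$ of values, each shared by a positive fraction of the units. The tails satisfy a uniform second-order bound with known exponent $\beta$, and we write $\alpha=\beta/(2\beta+1)$. Existing limit theory for the group EVIs requires every unit to be classified correctly. We remove this requirement by combining Hill estimators across many thresholds. Suppose that $N\le T^{2\beta}$, up to a logarithmic factor. Our procedure then estimates $G$ and the group proportions consistently, and its EVI estimators are asymptotically normal, once the smallest gap $\Delta$ between groups exceeds $(TN^{1/(2G-1)})^{-\alpha}$ by a power of $\log N$. This includes gaps at which no classification rule beats guessing in the worst case. The error is $(NT)^{-\alpha}\max\{1,T^{-\alpha}/\Delta\}^{2G-2}$ up to logarithms, and we prove that no estimator improves on it by a power of $N$. For $\Delta>2T^{-\alpha}\log N$, a second estimator attains the optimal rate $(NT)^{-\alpha}$ whenever $\log N=o(T^\alpha)$.

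***Keywords*:** extreme value index, latent groups, Hill estimator, large panels, minimax rate

## 1 Introduction

An extreme value index (EVI) is estimated from a small fraction of the data, so much can be gained by pooling series that share it. Chen et al. (2022) and Daouia et al. (2024) analyze pooled Hill estimators when it is known which series belong together. In a large panel this is rarely known.

Wang et al. (2025) treat unknown groups. They sort the individual Hill estimates, segment them by least squares, and average within segments. They prove that the segmentation is consistent and deduce that the averages are asymptotically normal. Their theory takes the number of groups $G$ as known and the gaps between group EVIs as fixed. It also assumes that sorting the estimates reproduces the true order. In addition, their bias condition limits the number of units $N$ relative to the series length $T$.

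In this paper, we establish asymptotic normality with unknown $G$, no ordering assumption, and gaps that shrink almost as fast as any method can tolerate. We assume independent data, a fixed number of groups of comparable size, and a uniform second-order bound with known exponent $\beta$. Let $\alpha=\beta/(2\beta+1)$, and let $\Delta$ be the smallest gap. If $\Delta=o(T^{-\alpha})$, no rule classifies the units better than guessing in the worst case, so no argument based on recovering memberships can work. For $N\le T^{2\beta}$, we show that the group EVIs nevertheless remain estimable down to
$$\Delta_c=\big(TN^{1/(2G-1)}\big)^{-\alpha},$$
with error $(NT)^{-\alpha}\max\{1,T^{-\alpha}/\Delta\}^{2G-2}$. These statements hold up to logarithmic factors. A lower bound shows that the exponents in both the threshold and the error are optimal. For well separated groups, we also attain the rate $(NT)^{-\alpha}$ in much wider panels, with $\log N=o(T^\alpha)$.

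The idea is to estimate the moments of the cross-sectional distribution of the EVIs and then solve for its atoms. For parametric mixtures this approach is classical (Lindsay, 1989), and the optimal rates are due to Heinrich and Kahn (2018) and Wu and Yang (2020). We borrow the moment matrices, interpolation arguments and moment-matched alternatives of this literature. The new difficulty is that Hill estimators carry an unknown bias that differs across units. Lowering this bias in every factor of a product inflates the variance too much. We instead multiply *differences* of Hill estimators and retain only a sparse set of threshold combinations. This construction comes from numerical integration (Smolyak, 1963; Haji-Ali et al., 2016), and Robins et al. (2008) use a related truncation. The lower bound must exploit the same unknown biases. We obtain it by a duality argument in the spirit of Polyanskiy and Wu (2019).

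Several other articles are closely related. Chen et al. (2025) recover the groups exactly, with unknown $G$ and arbitrary cross-sectional dependence, under a condition that requires gaps of order at least $\log N/\log T$. Yoshida et al. (2026) fuse generalized Pareto shape parameters and give limit theory for a fixed, correctly specified group. The preprint arXiv:2612.13223 uses a Hankel matrix to test for the number of distinct tail shapes in grouped maxima. For linear panels, Akgun and Okui (2025) handle weak separation by conditioning on the estimated groups, whereas our targets are the parameters of the true groups.

Section 2 presents the estimators and their theory, and Section 3 concludes. The theorems are proved in Appendix A and the lemmas in Appendix B.

## 2 The estimation framework and asymptotic theory

We observe $\{Z_{i,t},\ t=1,\dots,T,\ i=1,\dots,N\}$. An unbalanced panel can be cut to its shortest length. Limits are taken as $N\to\infty$, and both $T$ and the distributions may vary with $N$. We write $C,c$ for positive constants that depend on neither $N$ nor $i$, $[a]$ for the integer part of $a$, and $\|X\|_4=(\mathbb E X^4)^{1/4}$.

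**Assumption 1** (Independent data with a uniform second-order bound)**.** *All $Z_{i,t}$ are independent. Those of unit $i$ have a continuous distribution $F_i$ with tail quantile function $U_i(x)=F_i^{-1}(1-1/x)$. There are constants $\beta,A>0$, $x_0\ge1$ and $0<\gamma_-<\gamma_+$ such that, for some $a_i\in\mathbb R$ and $\gamma_i\in[\gamma_-,\gamma_+]$,*
$$U_i(x)>0,\qquad |\log U_i(x)-a_i-\gamma_i\log x|\le Ax^{-\beta},\qquad x>x_0. \tag{2.1}$$

The second-order condition of Wang et al. (2025, Assumption 4), with parameter $\rho_i<0$, implies (2.1) for each unit and every $\beta<|\rho_i|$. We need no second-order limit, but we do require the constants to be common to all units. The scales $a_i$ are unrestricted.

The EVIs take the values $\gamma_{g_1}<\dots<\gamma_{g_G}$, and $N_j$ units have index $\gamma_{g_j}$. Let $\Delta=\min_j(\gamma_{g_{j+1}}-\gamma_{g_j})$, with $\Delta=\infty$ if $G=1$.

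**Assumption 2** (Group size)**.** *$G$ is fixed and at most a known $\bar G$, and $\min_jN_j\ge\lambda N$ for a constant $\lambda>0$.*

Throughout,
$$\alpha=\frac{\beta}{2\beta+1},\qquad \delta=T^{-\alpha},\qquad \varepsilon=(NT)^{-\alpha},\qquad \tau=\delta\log N .$$
Here $\delta$ is the optimal rate for one series (Hall and Welsh, 1984), and $\varepsilon$ is its analogue for $NT$ observations.

### 2.1 Estimating group EVIs

Let $m=2\bar G$. From each series take disjoint blocks $0,1,\dots,m$ of length $n=[T/(m+1)]$. For a block with order statistics $Z_{(1)}\le\dots\le Z_{(n)}$, the Hill estimator with threshold $k$ is $k^{-1}\sum_{r=0}^{k-1}\log(Z_{(n-r)}/Z_{(n-k)})$.

Choose an undersmoothing factor $\omega=\omega_N$ with $1\le\omega\le(\log N)^C$. Let $k_0$ and $2^L$ be the largest powers of two not exceeding $T^{2\alpha}$ and $\omega N^{1-2\alpha}$, respectively. Put $k_l=2^{-l}k_0$. Statistics that are undefined may be given any value.

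**Step 1 (Separating distant groups).** Compute the Hill estimates $\tilde\gamma_i$ from block 0 with threshold $k_0$. Sort them, and cut wherever two neighbors differ by more than $\tau$. We call the resulting sets of units *clusters*. A cluster may contain several groups.

**Step 2 (Estimating polynomials of an EVI).** Let $H^s_{i,l}$ be the Hill estimator from block $s\ge1$ of unit $i$ with threshold $k_l$. For $x\in\mathbb R$, set $D^s_{i,0}=H^s_{i,0}-x$ and $D^s_{i,l}=H^s_{i,l}-H^s_{i,l-1}$ for $1\le l\le L$. For $S\subset\{1,\dots,m\}$, define
$$W_{i,S}(x)=\sum_{\substack{l_s\ge0,\ s\in S\\ \sum_{s}l_s\le L}}\ \prod_{s\in S}D^s_{i,l_s},\qquad M_{i,q}(x)=\binom mq^{-1}\sum_{|S|=q}W_{i,S}(x),$$
with $W_{i,\emptyset}=1$. Thus $M_{i,q}(x)$ estimates $(\gamma_i-x)^q$. For a polynomial $f$ of degree at most $m$, we estimate $f(\gamma_i)$ by
$$\mathcal M_if=\sum_{q=0}^m\frac{f^{(q)}(x)}{q!}M_{i,q}(x). \tag{2.2}$$
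By Lemma 1 below, this does not depend on $x$.

**Step 3 (Solving for the group EVIs).** For a cluster $\mathcal C$, let $\hat x$ be the average of its $\tilde\gamma_i$, and let $\hat{\mathcal M}=|\mathcal C|^{-1}\sum_{i\in\mathcal C}\mathcal M_i$. Let $\hat J$ be the first $q\in\{1,\dots,\bar G\}$ for which the matrix
$$\Big(\hat{\mathcal M}\big[\{(z-\hat x)/\tau\}^{a+b}\big]\Big)_{0\le a,b\le q} \tag{2.3}$$
has an eigenvalue below $\omega^{1/2}N^{-\alpha}$. Find the monic polynomial $\hat P$ of degree $\hat J$ that solves the linear equations
$$\hat{\mathcal M}[z^a\hat P(z)]=0,\qquad 0\le a<\hat J.$$
The roots obtained from all clusters, in increasing order, are our estimates $\hat\gamma_{g_1},\dots,\hat\gamma_{g_{\hat G}}$.

For a root $\hat\gamma_{g_j}$ from cluster $\mathcal C$, let $\hat P_j(z)=\hat P(z)/(z-\hat\gamma_{g_j})$. The estimated group size and standard error are
$$\hat N_j=\frac{\sum_{i\in\mathcal C}\mathcal M_i(\hat P_j^2)}{\hat P_j(\hat\gamma_{g_j})^2},\qquad \hat\sigma_j=\frac{\big(\sum_{i\in\mathcal C}\{\mathcal M_i(\hat P\hat P_j)\}^2\big)^{1/2}}{\sum_{i\in\mathcal C}\mathcal M_i(\hat P_j^2)} .$$

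### 2.2 Asymptotic theory

Step 2 needs $k_L\ge1$, which the next assumption guarantees.

**Assumption 3** (Panel width)**.** *$\omega^{2\beta+1}N\le T^{2\beta}$.*

A similar restriction is implicit in Wang et al. (2025). If all units have second-order function $x^{-\beta}$ and threshold $\tilde k\to\infty$, their condition (2.12) reads $N\tilde k^{2\beta+1}=O(T^{2\beta})$.

**Lemma 1.** *Suppose Assumptions 1 and 3 hold with $x_0=1$. For large $N$, all $i$ and $1\le q\le m$:*

*(a) the right-hand side of (2.2) does not depend on $x$;*

*(b) $|\mathbb EM_{i,q}(\gamma_i)|\le C\delta^qL^{q-1}2^{-\beta L}$ and $\|M_{i,q}(\gamma_i)\|_4\le C\delta^qL^{q-1}2^{L/2}$;*

*(c) $\operatorname{Var}(\mathcal M_if)\ge c\,\delta^{2q}2^L$ for every monic $f$ of degree $q$.*

The essential point is that the powers of $2^L$ in (b) are the same for all $q$. A plain product of $q$ Hill estimators with threshold $k_L$ would have $2^{qL/2}$ in place of $2^{L/2}$.

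**Assumption 4** (Separation)**.** *If $G\ge2$, then $(\Delta/\Delta_c)^{2G-1}\big/\{\omega^{1/2}(\log N)^{2G-2}\}\to\infty$, where $\Delta_c=(TN^{1/(2G-1)})^{-\alpha}$.*

**Theorem 1** (Consistency and rate of convergence)**.** *Under Assumptions 1–4, $P(\hat G=G)\to1$. For $j=1,\dots,G$, we have $\hat N_j/N_j\xrightarrow{p}1$ and*
$$\hat\gamma_{g_j}-\gamma_{g_j}=O_P\Bigg(\omega^{1/2}\varepsilon\prod_{j'\ne j}\Big(1+\frac{\tau}{|\gamma_{g_j}-\gamma_{g_{j'}}|}\Big)^2\Bigg). \tag{2.4}$$
*Moreover, with probability tending to one, every group whose EVI is more than $2\tau$ from all other group EVIs is a cluster.*

For fixed gaps, the last statement gives the exact recovery in Theorem 1 of Wang et al. (2025). Under our Assumption 1, neither their ordering assumption nor knowledge of $G$ is needed. The bound (2.4) goes further. With $\omega=1$ it gives the rate $\varepsilon$ for all $\Delta\ge\tau$, and it loses only logarithms for $\Delta\ge\delta$. It continues to hold for gaps that are smaller than $\delta$ by a power of $N$.

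**Theorem 2** (Asymptotic normality without group recovery)**.** *Suppose Assumptions 1–4 hold and $\omega^{\beta+1/2}/(\log N)^{2G-2}\to\infty$. Then*
$$\frac{\hat\gamma_{g_j}-\gamma_{g_j}}{\hat\sigma_j}\xrightarrow{d}\mathcal N(0,1),\qquad j=1,\dots,G,$$
*and $\hat\sigma_j$ satisfies the bound in (2.4).*

The choice $\omega^{2\beta+1}=(\log N)^{4\bar G}$ meets the condition on $\omega$ and uses neither $G$ nor $\Delta$. For example, let $\beta=1$, $N=T$ and $G=2$. Classification breaks down below $\Delta=T^{-1/3}$, whereas Theorem 2 yields confidence intervals down to $\Delta=T^{-4/9}$, up to logarithms.

For separated groups, Assumption 3 can be dropped. Averaging Hill estimators does not achieve this. If $\log U_i(x)=\gamma_i\log x-Ax^{-\beta}$, each of them has bias at least $cT^{-\beta}$, which dominates $\varepsilon$ when $N/T^{2\beta}\to\infty$. We therefore pool exceedances over a level that most units need not reach.

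Let $X_{i,1},\dots,X_{i,k_0}$ be the log-ratios of the $k_0$ largest observations of unit $i$ outside block 0 to the next largest. For the $j$th cluster $\mathcal C$, put $t_j=\hat xL\log2$ and
$$V_j=\sum_{i\in\mathcal C}\sum_{r=1}^{k_0}\mathbb 1\{X_{i,r}>t_j\},\qquad \check\gamma_{g_j}=\frac1{V_j}\sum_{i\in\mathcal C}\sum_{r=1}^{k_0}(X_{i,r}-t_j)_+ .$$
This is the ratio estimator of Goldie and Smith (1987), applied to data that are self-scaled as in Chen et al. (2025).

**Theorem 3** (Separated groups in wide panels)**.** *Suppose Assumptions 1 and 2 hold, $\log N=o(T^\alpha)$ and $\Delta>2\tau$. Then the clusters equal the groups with probability tending to one, and $\check\gamma_{g_j}-\gamma_{g_j}=O_P(\omega^{1/2}\varepsilon)$. If $\omega\to\infty$, then*
$$\sqrt{V_j}\,(\check\gamma_{g_j}-\gamma_{g_j})/\gamma_{g_j}\xrightarrow{d}\mathcal N(0,1),\qquad j=1,\dots,G.$$

### 2.3 Optimality

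Fix $G\ge2$ and the constants in Assumptions 1 and 2, with $\lambda<1/G$. For $\Delta\le(\gamma_+-\gamma_-)/(2G)$, let $\mathcal P(\Delta)$ contain the laws that satisfy both assumptions and have $G$ groups with gaps at least $\Delta$. We call $r_N$ a *lower rate* if, for some $c>0$,
$$\liminf_{N\to\infty}\ \inf_{\bar\gamma}\ \sup_{P\in\mathcal P(\Delta)}P\Big(\max_j|\bar\gamma_j-\gamma_{g_j}|\ge cr_N\Big)\ge\frac14,$$
where the infimum is over all estimators.

**Theorem 4** (Lower bounds)**.**

*(a) $\varepsilon$ is a lower rate.*

*(b) Let $N\le T^{2\beta}$, $\Delta_c\le\Delta\le\delta$ and $R=\varepsilon(\delta/\Delta)^{2G-2}$. Then $R\,(R/\Delta)^\eta$ is a lower rate for every $\eta>0$.*

*(c) If $\Delta=o(\delta)$, every rule for assigning units to groups has a worst-case expected error fraction over $\mathcal P(\Delta)$ of at least $1-1/G-o(1)$.*

In (b) we have $N^{-\alpha}\le R/\Delta\le1$. Hence, under Assumptions 3 and 4, the minimax rate is $\varepsilon\max\{1,\delta/\Delta\}^{2G-2}$ up to a factor $N^{o(1)}$, and it is exactly $\varepsilon$ for $\Delta\ge\tau$. At $\Delta=\Delta_c$ we have $R=\Delta$, so the unavoidable error is of the same order as the gap. In this sense Assumption 4 is sharp up to logarithms.

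## 3 Conclusion

We showed that inference on group EVIs does not require the groups to be recovered. For $N\le T^{2\beta}$, we determined the exponents of the smallest resolvable gap and of the minimax error above it. For separated groups, we obtained the optimal rate whenever $\log N=o(T^\alpha)$.

The results assume independence and a known $\beta$, and they do not cover close groups when $N>T^{2\beta}$. A factor $N^{o(1)}$ remains between the bounds for close groups. Sample splitting costs constant factors, and we have not examined finite-sample performance.

## References

Akgun, O. and R. Okui (2025). Robust inference methods for latent group panel models under possible group non-separation. arXiv:2511.18550.

Chen, L., D. Li, and C. Zhou (2022). Distributed inference for the extreme value index. *Biometrika 109*, 257–264.

Chen, L., M. Oesting, and C. Zhou (2025). Clustering tails in high dimension. arXiv:2506.19414.

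Daouia, A., S. A. Padoan, and G. Stupfler (2024). Optimal weighted pooling for inference about the tail index and extreme quantiles. *Bernoulli 30*, 1287–1312.

*Detecting distinct tail shapes from grouped maxima* (2026). arXiv:2612.13223.

Goldie, C. M. and R. L. Smith (1987). Slow variation with remainder: theory and applications. *Quarterly Journal of Mathematics 38*, 45–71.

Haji-Ali, A.-L., F. Nobile, and R. Tempone (2016). Multi-index Monte Carlo: when sparsity meets sampling. *Numerische Mathematik 132*, 767–806.

Hall, P. and A. H. Welsh (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Annals of Statistics 12*, 1079–1084.

Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics 46*, 2844–2870.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Annals of Statistics 17*, 722–740.

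Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections 2*, 335–421.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady 4*, 240–243.

Wang, C., J. J. Cai, Y. Lin, and J. Schaumburg (2025). Clustering extreme value indices in large panels. Tinbergen Institute Discussion Paper TI 2025-029/III.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics 48*, 1981–2007.

Yoshida, T., K. Momoki, and S. Kawano (2026). Structural grouping of extreme value models via graph fused lasso. arXiv:2602.15291.

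## A Proofs of main results

The conditions of Theorems 1–3 imply $\log N=o(k_0)$, so by Lemma B.1(a) we may take $x_0=1$. We repeatedly use
$$L\asymp\log N,\qquad 2^{L/2}N^{-1/2}\asymp\omega^{1/2}N^{-\alpha},\qquad N^{1/2}2^{-(\beta+1/2)L}\asymp\omega^{-\beta-1/2}. \tag{A.1}$$

**Proof of Theorem 1.**

*Part I. The clusters.* By Lemma B.1(c), the event $\mathcal E=\{\max_i|\tilde\gamma_i-\gamma_i|\le\tau/4\}$ has probability tending to one. On $\mathcal E$, a unit above a cut has a strictly larger EVI than a unit below it. Also, consecutive groups more than $3\tau/2$ apart are separated by a cut. Each cluster is therefore a union of consecutive groups whose EVIs lie within $2G\tau$ of $\hat x$, and the last claim of the theorem follows.

We now condition on block 0, which is independent of the other blocks. The argument holds along every sequence of outcomes in $\mathcal E$, so its conclusions also hold unconditionally.

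Fix a cluster with $J$ groups, and work in the variable $y=(z-\hat x)/\tau$, normalizing $\hat P$ to be monic in $y$. The group EVIs become bounded points $\theta_1<\dots<\theta_J$ with gaps at least $d=\min\{1,\Delta/\tau\}$. Their shares $w_j$ in the cluster are at least $\lambda$. Write $y_i=(\gamma_i-\hat x)/\tau$ and
$$\pi f=\sum_jw_jf(\theta_j),\qquad P(y)=\prod_j(y-\theta_j),\qquad P_j(y)=\frac{P(y)}{y-\theta_j}.$$
Let $\|f\|$ be the Euclidean norm of the coefficients of $f$ in $y$.

Put $\kappa=\omega^{1/2}\varepsilon/\tau=\omega^{1/2}N^{-\alpha}/\log N$. Assumption 4 gives, for large $N$,
$$\kappa=o(d^{2J-1}),\qquad \kappa/d^{2J-2}\le\kappa^{1/(2J-1)}\le N^{-c}. \tag{A.2}$$

*Part II. The number of groups.* Take $x=\gamma_i$ in (2.2). The coefficient of $M_{i,q}$ is $O(\|f\|\tau^{-q})$, and $\delta^qL^{q-1}\tau^{-q}\le C/\log N$. Lemma 1(b) thus yields
$$|\mathbb E\mathcal M_if-f(y_i)|\le\frac{C\|f\|2^{-\beta L}}{\log N},\qquad \|\mathcal M_if-f(y_i)\|_4\le\frac{C\|f\|2^{L/2}}{\log N}. \tag{A.3}$$
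By independence across units, (A.1) and Chebyshev's inequality for each monomial,
$$\zeta:=\sup_{\deg f\le m,\ \|f\|\le1}|(\hat{\mathcal M}-\pi)f|=O_P(\kappa).$$
Lagrange interpolation at the $\theta_j$ gives
$$\pi(Q^2)\ge c\,d^{2J-2}\|Q\|^2,\qquad \deg Q<J. \tag{A.4}$$
For $q<J$, the smallest eigenvalue of (2.3) is therefore at least $cd^{2J-2}-C\zeta$. For $q=J$, it is at most $\hat{\mathcal M}(P^2)/\|P\|^2\le C\zeta$. The cutoff in Step 3 equals $\kappa\log N$. By (A.2), with probability tending to one, $\hat J=J$ and the equations for $\hat P$ have a unique solution. Hence $P(\hat G=G)\to1$.

*Part III. The roots and group sizes.* The polynomial $Q=\hat P-P$ has degree below $J$, so $\hat{\mathcal M}(\hat PQ)=0$. Consequently,
$$\pi(Q^2)=\pi(\hat PQ)=(\pi-\hat{\mathcal M})(\hat PQ)\le C\zeta(1+\|Q\|)\|Q\|.$$
With (A.2) and (A.4), this gives $\|\hat P-P\|=O_P(N^{-c})$. Likewise $\hat{\mathcal M}(\hat PP_j)=0$, so
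$$w_j\hat P(\theta_j)P_j(\theta_j)=(\pi-\hat{\mathcal M})(\hat PP_j)=O_P(\kappa). \tag{A.5}$$
Since $|P_j(\theta_j)|\ge d^{J-1}$, we get $\hat P(\theta_j)=o_P(d^J)$. Thus $\hat P$ has a complex root $\hat\theta_j$ within $o_P(d)$ of $\theta_j$. With probability tending to one these $J$ roots lie in disjoint discs centered on the real line. They then exhaust the roots of $\hat P$, and each is real because roots occur in conjugate pairs.

It follows that both $\hat P_j(\theta_j)$ and $\hat P_j(\hat\theta_j)$ equal $P_j(\theta_j)(1+o_P(1))$. Substituting $\hat P(\theta_j)=(\theta_j-\hat\theta_j)\hat P_j(\theta_j)$ in (A.5) gives
$$\hat\theta_j-\theta_j=O_P\big(\kappa/P_j(\theta_j)^2\big). \tag{A.6}$$
Multiplying by $\tau$ proves (2.4).

For $j'\ne j$, we have $\hat P_j(\theta_{j'})=\hat P(\theta_{j'})/(\theta_{j'}-\hat\theta_j)=o_P(d^{J-1})$. Therefore
$$\hat{\mathcal M}(\hat P_j^2)=\pi(\hat P_j^2)+O_P(\kappa)=w_jP_j(\theta_j)^2(1+o_P(1)), \tag{A.7}$$
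which proves the consistency of the group sizes. □

**Proof of Theorem 2.** We retain the conditioning and notation above. All sums run over the cluster. Let $\xi_i=\mathcal M_i(PP_j)$ and $s_N^2=\sum_i\operatorname{Var}\xi_i$. The polynomial $PP_j$ is monic of degree $2J-1$ and vanishes at every $y_i$. Lemma 1(c) and (A.3) give
$$\frac{cN^{1/2}2^{L/2}}{(\log N)^{2J-1}}\le s_N\le\frac{CN^{1/2}2^{L/2}}{\log N}\asymp N\kappa. \tag{A.8}$$
Using (A.1) and (A.3) again,
$$\frac{\sum_i|\mathbb E\xi_i|}{s_N}\le\frac{C(\log N)^{2J-2}}{\omega^{\beta+1/2}}\to0,\qquad \frac{\sum_i\mathbb E\xi_i^4}{s_N^4}\le\frac{C(\log N)^{8J-8}}{N}\to0.$$
Lyapunov's theorem yields $\sum_i\xi_i/s_N\xrightarrow{d}\mathcal N(0,1)$. Chebyshev's inequality yields $\sum_i\xi_i^2/s_N^2\xrightarrow{p}1$.

By (A.5) and the bound on $\|\hat P-P\|$,
$$|\mathcal C|w_j\hat P_j(\theta_j)P_j(\theta_j)(\hat\theta_j-\theta_j)=\sum_i\xi_i+O_P(N^{1-c}\kappa).$$
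The remainder is $o_P(s_N)$ by (A.8).

Next, (A.2) and (A.6) give $\|\hat P\hat P_j-PP_j\|=O_P(N^{-c})$. By the Cauchy–Schwarz inequality and (A.3),
$$\sum_i\{\mathcal M_i(\hat P\hat P_j)-\xi_i\}^2\le\|\hat P\hat P_j-PP_j\|^2\sum_i\sum_{q=0}^m(\mathcal M_iy^q)^2=O_P(N^{1-2c}2^L)=o_P(s_N^2).$$
Together with (A.7), this shows that
$$\hat\sigma_j=\frac{\tau s_N}{|\mathcal C|w_jP_j(\theta_j)^2}(1+o_P(1)).$$
The normal limit follows from Slutsky's lemma, and the bound on $\hat\sigma_j$ follows from (A.8). □

**Proof of Theorem 3.** Part I of the proof of Theorem 1 shows that the clusters equal the groups on $\mathcal E$. Fix a group and write $\gamma=\gamma_{g_j}$. Lemma B.1(b) gives $\hat x-\gamma=O_P(\delta)$. As $\delta L\to0$, we have $e^{-t_j/\gamma}=2^{-L}(1+o_P(1))$.

Use the representation $Z=U_i(Y)$ and the remainder $h_i$ from Appendix B. Let $Y_i$ be the $(k_0+1)$th largest Pareto variable of unit $i$ outside block 0. By (B.1), $\max_iY_i^{-\beta}\le C\delta$ with probability tending to one. Condition on block 0 and all $Y_i$. Up to their order, the $X_{i,r}$ are then independent, and those of unit $i$ are distributed as
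$$X=\gamma E+h_i(Y_ie^E)-h_i(Y_i),$$
with $E$ standard exponential.

Let $x\ge t_j$ and $t=(x+h_i(Y_i))/\gamma$. The events $\{X>x\}$ and $\{E>t\}$ can differ only if $|E-t|\le C\delta e^{-\beta E}$, which implies $|E-t|\le C'\delta e^{-\beta t}$. Hence, uniformly in $i$ and $x$,
$$P(X>x)=e^{-h_i(Y_i)/\gamma}e^{-x/\gamma}\{1+O(\delta e^{-\beta x/\gamma})\},\qquad h_i(Y_i)=O(\delta).$$
Integrating this tail shows that $\xi=(X-t_j-\gamma)\mathbb 1\{X>t_j\}$ satisfies
$$\mathbb E\xi=O(\delta2^{-(1+\beta)L}),\qquad \mathbb E\xi^2=\gamma^22^{-L}(1+o(1)),\qquad \mathbb E\xi^4=O(2^{-L}).$$
Let $v_N=N_jk_02^{-L}$. Then $v_N\asymp(\omega\varepsilon^2)^{-1}\to\infty$ and $V_j/v_N\xrightarrow{p}1$.

The quantity $V_j(\check\gamma_{g_j}-\gamma)$ is the sum of the $N_jk_0$ variables $\xi$. By (A.1), its mean is $O(v_N^{1/2}\omega^{-\beta-1/2})$. After centering and division by $\gamma v_N^{1/2}$, it is asymptotically standard normal by Lyapunov's theorem. Both claims follow. □

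**Proof of Theorem 4.**

*Part I. A family of distributions.* Let $\gamma_*=(\gamma_-+\gamma_+)/2$, and let $\mu$ be the standard exponential law. In this proof, $\|\cdot\|$ denotes the $L^2$ norm with respect to $\mu$ or its powers. For $p\le1/2$, $t_*=\log(1/p)$ and complex $v\in L^2(\mu)$, define
$$\tilde v(t)=v(t-t_*)\quad(t\ge t_*),\qquad \tilde v(t)=-\frac p{1-p}\int v\,d\mu\quad(t<t_*).$$
Then $\int\tilde v\,d\mu=0$ and $\|\tilde v\|^2\le2p\|v\|^2$. Put $\ell_v=\prod_{t=1}^T(1+\tilde v(X_t))$. When $1+\tilde v\ge0$, this is the $\mu^T$-density of an i.i.d. sample, and we let the unit's data be $Z_t=\exp(\gamma_*X_t)$.

Define
$$\varphi_z(s)=(1+z)e^{-zs}-1,\qquad\text{so that}\qquad|\varphi_z(s)|\le|z|(1+s)e^{|z|s}. \tag{A.9}$$
Fix $\eta_1\in(0,1)$, and let $b_1=\beta+\eta_1$ and $b=\beta+2\eta_1$. For a sequence $h\to0$ and a small constant $c_0$, set
$$p=(h/c_0)^{1/\beta},\qquad K=Tph^2\asymp(h/\delta)^{1/\alpha},\qquad \mathcal U=\{u\text{ real}:|u(s)|\le he^{-b_1s}\}.$$
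By Lemma B.2, for $|\theta|\le Gh$ and $u\in\mathcal U$, the choice $v=\varphi_\theta+u$ satisfies (2.1) with EVI $\gamma_*/(1+\theta)$.

We use Le Cam's two-point bound. If two laws have $\chi^2$-divergence at most $1/4$, their total variation distance is at most $1/4$. Under one of them, any estimator then errs by at least half the distance between the two targets with probability at least $3/8$.

*Part II. Claims (a) and (c).* For (a), take groups of nearly equal size with Pareto distributions and EVIs $\gamma_*-(G-j)\Delta$. In the alternative, change the top group from $v=0$ to $v=\varphi_{-h}$, where $h=c_1\varepsilon$. Its EVI increases by at least $\gamma_*h$. The $\chi^2$-divergence is at most $e^{CNK}-1$, and $NK=c_1^{1/\alpha}c_0^{-1/\beta}$. A small $c_1$ proves (a).

From now on, let $h=4\Delta/\gamma_*$, $\theta_j=(j-1)h$ and $w_j=1/G$. For (c), draw the labels independently and uniformly, and use $v=\varphi_{\theta_j}$ for label $j$. Since $\lambda<1/G$, the resulting law belongs to $\mathcal P(\Delta)$ with probability tending to one. Moreover, $\|\ell_{\varphi_{\theta_j}}-1\|^2\le e^{CK}-1\to0$, and the other units carry no information about a given label. Each label is thus guessed correctly with probability at most $1/G+o(1)$.

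*Part III. Two hypotheses for (b).* Choose $\eta_2>0$ with $(2G-2)\eta_2\le\eta\{\alpha-(2G-1)\eta_2\}$. If $\Delta>\delta N^{-\eta_2}$, then $R(R/\Delta)^\eta\le\varepsilon$ and (a) applies. We may therefore assume $K\le CN^{-\eta_2/\alpha}$, and we fix an integer $q_0$ with $NK^{q_0+1}\to0$. Since $\Delta\ge\Delta_c\ge T^{-\beta}$, we also have $\bar k:=Tp\ge1$ for small $c_0$.

Consider the map from the weights and nodes of a $G$-point probability distribution to its first $2G-1$ moments. Its derivative acts on a polynomial $f$ as $\sum_j\{\dot w_jf(x_j)+w_j\dot x_jf'(x_j)\}$. By Hermite interpolation, it is invertible at $w_j=1/G$, $x_j=j-1$.

For small $r>0$, the inverse function theorem thus gives $(w_j',x_j')$ within $O(r)$ of $(w_j,x_j)$ with the same first $2G-2$ moments and with the last moment larger by $r$. Taking $f(x)=(x-x_1)\prod_{j>1}(x-x_j)^2$ shows that $|x_1'-x_1|\ge cr$.

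Put $\theta_j'=hx_j'$. Let $\nu$ be the signed measure with masses $w_j'$ at $\theta_j'$ and $-w_j$ at $\theta_j$. Its $q$th moment vanishes for $q\le2G-2$ and is otherwise at most $Cr(q+1)(Gh)^q$ in absolute value. Cauchy's estimates give, for $f$ analytic on a closed disc of radius $\rho\ge2Gh$,
$$\Big|\int f\,d\nu\Big|\le Cr(h/\rho)^{2G-1}\sup_{|z|\le\rho}|f(z)|. \tag{A.10}$$

Let $\mathcal A$ be the convex hull of the densities
$$\sum_j\frac{w_j}{2}\big(\ell_{\varphi_{\theta_j}}+\ell_{\varphi_{\theta_j}+u_j}\big),\qquad u_1,\dots,u_G\in\mathcal U.$$
Define $\mathcal A'$ in the same way from $(w_j',\theta_j')$. Because $\theta_1=0$, every member of $\mathcal A$ is at least $1/(2G)$. By the projection theorem in $L^2(\mu^T)$,
$$\operatorname{dist}(\mathcal A,\mathcal A')=\sup_{\|\psi\|\le1}\ \inf_{a\in\mathcal A,\,a'\in\mathcal A'}\int\psi(a'-a)\,d\mu^T .$$

Fix a real $\psi$ with $\|\psi\|\le1$, and write
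$$\Phi(v)=\int\psi\ell_v\,d\mu^T,\qquad \mathrm{osc}=\sup_{\mathcal U}\Phi-\inf_{\mathcal U}\Phi,\qquad \Gamma=\sup_{u\in\mathcal U}\Big|\int\Phi(\varphi_\theta+u)\,d\nu(\theta)\Big|.$$
Choose all $u_j$ equal to $u$ in both $a$ and $a'$, except that $u_1=u'$ in $a$. Then $\int\psi(a'-a)\,d\mu^T\le\Gamma-\{\Phi(u')-\Phi(u)\}/(2G)$. Optimizing over $u$ and $u'$ gives
$$\inf_{a,a'}\int\psi(a'-a)\,d\mu^T\le\Gamma-\frac{\mathrm{osc}}{2G}. \tag{A.11}$$

*Part IV. Bounding $\Gamma$.* The constants below do not depend on $\psi$ or $r$. Expand the product $\ell_v$. Terms involving different subsets of the coordinates are orthogonal, and $v\mapsto\tilde v$ has norm at most $(2p)^{1/2}$. The Riesz representation theorem therefore gives
$$\Phi(v)=\sum_{q=0}^T\int\psi_q\,v^{\otimes q}\,d\mu^q,\qquad\|\psi_q\|^2\le\binom Tq(2p)^q\le\frac{(2\bar k)^q}{q!}. \tag{A.12}$$

We first show that, for any constant $C_1\ge1$ and complex $v$,
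$$|v(s)|\le C_1he^{-b_1s}\ \text{ for all } s\quad\Longrightarrow\quad|\Phi(v)-\Phi(0)|\le C\big(\mathrm{osc}+K^{(q_0+1)/2}\big). \tag{A.13}$$
Consider $\Phi(x\operatorname{Re}v+y\operatorname{Im}v)-\Phi(0)$. On the real square $|x|,|y|\le1/(2C_1)$, its modulus is at most $\mathrm{osc}$. For complex $|x|,|y|\le1$, the terms of (A.12) with $q>q_0$ contribute at most $CK^{(q_0+1)/2}$. The remaining terms form a polynomial in $(x,y)$ of degree at most $q_0$. Its value at $(1,\mathrm i)$ is at most a constant times its supremum on the square, which proves (A.13).

Next, for $\Lambda\ge0$, let $\chi(\sigma)=\exp\{-b(\sigma-\Lambda)-b|\sigma-\Lambda|\}$. Then $0\le1-\chi(\sigma)\le\mathbb 1\{\sigma>\Lambda\}$. Split $\Phi=\Phi_1+\Phi_2$ by inserting $\chi(s_1+\dots+s_q)$ and $1-\chi(s_1+\dots+s_q)$, respectively, in the integrals (A.12). Both $\Phi_1(\varphi_z+u)$ and $\Phi_2(\varphi_z+u)$ are analytic for $|z|<1/2$.

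Let $\xi$ be a Cauchy variable with scale $b$, so that $\mathbb Ee^{\mathrm i\xi x}=e^{-b|x|}$. Then $\chi(\sigma)=e^{b\Lambda}\mathbb E[e^{-\mathrm i\xi\Lambda}e^{(\mathrm i\xi-b)\sigma}]$, and hence
$$\Phi_1(v)-\Phi(0)=e^{b\Lambda}\,\mathbb E\Big[e^{-\mathrm i\xi\Lambda}\big\{\Phi\big(v(\cdot)e^{(\mathrm i\xi-b)\,\cdot}\big)-\Phi(0)\big\}\Big].$$
Take $v=\varphi_z+u$ with $|z|\le2Gh$ and $u\in\mathcal U$. By (A.9) and $b>b_1$, the bound (A.13) applies inside the expectation. Since $\nu$ has total mass zero, (A.10) with $\rho=2Gh$ yields
$$\Big|\int\Phi_1(\varphi_\theta+u)\,d\nu\Big|\le C_2re^{b\Lambda}\big(\mathrm{osc}+K^{(q_0+1)/2}\big). \tag{A.14}$$

For $\Phi_2$, the inequality $1-\chi(\sigma)\le e^{(1-\eta_1)(\sigma-\Lambda)/2}$ and (A.12) give
$$|\Phi_2(v)|\le e^{-(1-\eta_1)\Lambda/2}\sum_{q\ge0}\frac1{\sqrt{q!}}\Big(2\bar k\int_0^\infty|v(s)|^2e^{-\eta_1s}ds\Big)^{q/2}.$$
Let $\rho=\eta_1\bar k^{-1/2}/4$. Then $\rho\le\eta_1/4$ and $h/\rho\asymp K^{1/2}\to0$. By (A.9), the series is bounded for $v=\varphi_z+u$ with $|z|\le\rho$. Thus (A.10) gives
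$$\Big|\int\Phi_2(\varphi_\theta+u)\,d\nu\Big|\le CrK^{(2G-1)/2}e^{-(1-\eta_1)\Lambda/2}. \tag{A.15}$$

*Part V. Completing (b).* For small $r$, choose $\Lambda\ge0$ such that $C_2re^{b\Lambda}=1/(2G)$. When (A.14) and (A.15) are inserted in (A.11), the terms in $\mathrm{osc}$ cancel. Hence
$$\operatorname{dist}(\mathcal A,\mathcal A')^2\le CK^{q_0+1}+CK^{2G-1}r^{2+(1-\eta_1)/b}.$$
Note that $NK^{2G-1}\asymp(\Delta/R)^{1/\alpha}$ and $1/\alpha=2+1/\beta$. Take $\eta_1$ so small that $(1+\eta)\{2+(1-\eta_1)/b\}\ge1/\alpha$, and set $r=c_2(R/\Delta)^{1+\eta}$. There are then $a\in\mathcal A$ and $a'\in\mathcal A'$ with
$$N\chi^2(a',a)\le2GN\|a'-a\|^2\le Cc_2^2+o(1).$$
For small $c_2$, their $N$-fold products have $\chi^2$-divergence at most $1/4$.

Each product is the law of a panel whose labels and perturbations are drawn independently across units. The drawn configuration has gaps at least $\Delta$, and it belongs to $\mathcal P(\Delta)$ with probability tending to one. The largest group EVIs under the two hypotheses differ by at least $crh\asymp R(R/\Delta)^\eta$. The two-point bound proves (b). □

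## B Proofs of auxiliary lemmas

Write $Z_{i,t}=U_i(Y_{i,t})$ with independent standard Pareto variables $Y_{i,t}$, and let $h_i(x)=\log U_i(x)-a_i-\gamma_i\log x$.

**Lemma B.1.** *Suppose Assumption 1 holds and $\log N=o(k_0)$.*

*(a) There is a panel with the same EVIs that satisfies Assumption 1 with $x_0=1$ and gives the same values of all statistics in Section 2 with probability tending to one.*

*(b) If $x_0=1$, the Hill estimators from a block of unit $i$ equal $\gamma_i\bar E_k+\varrho_k$ for $1\le k\le k_0$. Here $\bar E_k$ is the mean of the first $k$ terms of one i.i.d. standard exponential sequence, and $\|\varrho_k\|_4\le C(k/T)^\beta$.*

*(c) $\max_i|\tilde\gamma_i-\gamma_i|=O_P(\delta\sqrt{\log N})$.*

**Proof.** In a sample of size $n'\in[n,T]$, the variable $B_k=1/Y_{(n'-k)}$ has a $\mathrm{Beta}(k+1,n'-k)$ distribution. Its moments and the binomial Chernoff bound give
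$$\mathbb EB_k^r\le\{(k+r)/n'\}^r\quad(r\in\mathbb N),\qquad P(B_{k_0}>2k_0/n')\le e^{-k_0/4}. \tag{B.1}$$
By a union bound, all the order statistics of $Y$ that we use exceed $2x_0$ with probability tending to one. Replace $U_i(x)$ by $U_i(2x_0)\{x/(2x_0)\}^{\gamma_i}$ for $x<2x_0$. Then (2.1) holds for all $x>1$, which proves (a).

By Rényi's representation, the variables $r\log(Y_{(n-r+1)}/Y_{(n-r)})$ are i.i.d. standard exponential. This gives the decomposition in (b), with
$$|\varrho_k|=\Big|\frac1k\sum_{r=0}^{k-1}h_i(Y_{(n-r)})-h_i(Y_{(n-k)})\Big|\le2AB_k^\beta.$$
The moment bound follows from (B.1). For (c), combine (B.1) with $P(|\bar E_k-1|>x)\le2e^{-kx^2/4}$, valid for $x\le1$. Take $x=3(\log N/k_0)^{1/2}$ and apply a union bound. □

**Proof of Lemma 1.** We drop the index $i$.

(a) Only the factors with $l_s=0$ depend on $x$, so $W_S'=-\sum_{s\in S}W_{S\setminus\{s\}}$. Averaging over $S$ gives $M_q'=-qM_{q-1}$. The derivative of (2.2) therefore telescopes to zero.

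(b) Take $x=\gamma$. Since $k_l^{-1/2}\asymp\delta2^{l/2}$ and $(k_l/T)^\beta\asymp\delta2^{-\beta l}$, Lemma B.1(b) gives
$$\|D_l^s\|_4\le C\delta2^{l/2},\qquad|\mathbb ED_l^s|\le C\delta2^{-\beta l}.$$
Let $|S|=q$. The blocks are independent, and at most $(t+1)^{q-1}$ multi-indices have sum $t$. Hence
$$\|W_S\|_4\le C\delta^q\sum_{t\le L}(t+1)^{q-1}2^{t/2}\le C\delta^qL^{q-1}2^{L/2}.$$

For the mean, put $d_l^s=\mathbb ED_l^s$ for $l\le L$, and $d_{L+1}^s=\gamma-\mathbb EH_L^s$. Then $|d_l^s|\le C\delta2^{-\beta l}$ and $\sum_{l=0}^{L+1}d_l^s=0$. The sum of $\prod_sd^s_{l_s}$ over $\{0,\dots,L+1\}^S$ is thus zero. So $\mathbb EW_S$ is minus the sum over the multi-indices with $\sum_sl_s>L$, and
$$|\mathbb EW_S|\le C\delta^q\sum_{t>L}(t+1)^{q-1}2^{-\beta t}\le C\delta^qL^{q-1}2^{-\beta L}.$$

(c) Choose $l_1^*,\dots,l_q^*\ge[L/q]$ with sum $L$. In block $s\le q$, write $k=k_{l_s^*}$ and define
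$$\xi_s=\sqrt{2k}\,(\bar E_k-\bar E_{2k}),\qquad\sigma_s=\gamma/\sqrt{2k}\asymp\delta2^{l_s^*/2}.$$
Since $\operatorname{Cov}(\bar E_k,\bar E_{k'})=1/\max(k,k')$, the variable $\xi_s$ has mean zero and variance one. The same identity and Lemma B.1(b) give
$$\mathbb E(\xi_sD_l^s)=\sigma_s\mathbb 1\{l=l_s^*\}+O(\delta2^{-\beta l}).$$
Let $\xi=\prod_{s\le q}\xi_s$, which also has mean zero and variance one. Summing the error terms over all levels,
$$\Big|\mathbb E(\xi W_{\{1,\dots,q\}})-\prod_s\sigma_s\Big|\le\prod_s(\sigma_s+C\delta)-\prod_s\sigma_s=o\Big(\prod_s\sigma_s\Big),$$
because every $l_s^*\to\infty$. Any other $S$ with $|S|\le q$ omits one of the first $q$ blocks, so $\mathbb E(\xi W_S)=0$. Therefore
$$\operatorname{Var}(\mathcal Mf)^{1/2}\ge\mathbb E(\xi\,\mathcal Mf)\ge c\prod_s\sigma_s\ge c\,\delta^q2^{L/2}.\qquad\square$$

**Lemma B.2.** *In the notation of the proof of Theorem 4, let $c_0$ be sufficiently small. Then, for all sufficiently small $h$, all $|\theta|\le Gh$ and all $u\in\mathcal U$, the choice $v=\varphi_\theta+u$ defines a continuous distribution that satisfies (2.1) with $x_0=1$ and EVI $\gamma_*/(1+\theta)$.*

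**Proof.** For small $h$, the function $1+\tilde v$ is positive. Let $\bar F(t)=P(X>t)$ and
$$e(t)=-\log\bar F(t)-t_*-(1+\theta)(t-t_*).$$
Since $\log U(1/\bar F(t))=\gamma_*t$, it suffices to show that $|e(t)|\le Cc_0\bar F(t)^\beta$, with $C$ independent of $c_0$. Recall that $h=c_0p^\beta$.

For $s=t-t_*\ge0$, integration gives
$$\bar F(t)=pe^{-(1+\theta)s}\{1+O(he^{-(b_1-\theta)s})\}.$$
Thus $|e(t)|\le Cc_0p^\beta e^{-(b_1-\theta)s}$. The claim follows because $b_1-\theta\ge\beta(1+\theta)$ for small $h$.

For $t<t_*$, we have $\bar F(t)=e^{-t}(1+O(h))$. Hence
$$|e(t)|\le Ch(1+t_*-t)\le Cc_0p^\beta e^{\beta(t_*-t)}\le Cc_0\bar F(t)^\beta.\qquad\square$$
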